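# Problem-dependent limits of sample-wise information-theoretic generalization bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** There is a learning problem on which an algorithm overfits although its output is independent of every single training example. We determine, for every problem with bounded loss, how much such an algorithm can overfit. Up to universal constants, the answer is given by the trade-off between Rademacher complexity and $L^1$ error in approximating the loss class. This yields sample-wise bounds on the expected absolute and squared generalization gaps, and sample-wise single-draw and PAC-Bayes bounds, with matching lower bounds at zero information. The lower bounds rest on a fact that involves no loss function. Any symmetric algorithm whose single-example likelihood ratios are at most $\lambda$ is a mixture component, of weight at least $c/\lambda$, of an algorithm with no sample-wise information at all.

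**Index Terms:** generalization bounds, mutual information, empirical processes

## I. Introduction

Information-theoretic bounds explain generalization by how little a learned hypothesis reveals about its training set [1]. For the expected generalization gap, Bu et al. [2] showed that it is enough to measure this information one example at a time.

Harutyunyan, Ver Steeg and Galstyan [3] proved that such *sample-wise* bounds do not extend to stronger guarantees. Their algorithm outputs a partition of the input space and is evaluated with a parity loss. Its output is independent of each example, yet its gap is of constant size. Frey et al. [4] later gave a different example, which excludes block-wise PAC-Bayes bounds that decay quickly and depend logarithmically on the confidence level.

In both works the learning problem is designed together with the algorithm. In applications the problem comes first. We therefore ask: *on a given problem, how much can an algorithm overfit without carrying information about any single example?* The answer is the smallest value that a sample-wise bound for that problem can take at zero information. This paper determines it for every problem and sample size. On some problems it vanishes although uniform convergence fails. On others, including linear classification, it is as large as the uniform convergence bound.

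### A. Learning setting

A learning problem consists of a distribution $P$ on a standard Borel space $\mathcal Z$, a countable hypothesis space $\mathcal W$, and a measurable loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$. An algorithm is a probability kernel $Q$ that maps $S=(Z_1,\dots,Z_n)\sim P^n$ to $W\in\mathcal W$. It may depend on the problem.

We write $Pu=\int u\,dP$ and $P_nu=\frac1n\sum_iu(Z_i)$. The population and empirical risks are $R(w)=P\ell(w,\cdot)$ and $r_S(w)=P_n\ell(w,\cdot)$. Let
$$f_w=R(w)-\ell(w,\cdot),\qquad G=R(W)-r_S(W)=P_nf_W,\qquad \tau=\frac1n\sum_{i=1}^n\sqrt{2I(W;Z_i)}.$$
The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

*a) Classes of algorithms:* An algorithm is *sample-wise independent* if $\tau=0$. Rassouli et al. [5] study this constraint under the name perfect sample privacy. For $\lambda\ge1$, an algorithm is *$\lambda$-bounded* if $P_{W,Z_i}\le\lambda\,P_W\otimes P$ for all $i$. It is *symmetric* if it ignores the order of the examples. Randomly shuffling the input makes an algorithm symmetric, preserves the law of $(W,G)$, and replaces the laws $P_{W,Z_i}$ by their average.

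*b) Complexity measures:* A *family* is a collection $g=(g_w)_{w\in\mathcal W}$ of bounded measurable functions on $\mathcal Z$. With independent uniform signs $\varepsilon_i$, let
$$\mathfrak R_n(g)=\mathbb E\sup_w\Big|\frac1n\sum_i\varepsilon_ig_w(Z_i)\Big|,\qquad \|g\|=\sup_wP|g_w|.$$
Our results are stated in terms of
$$K_n(\lambda)=\inf_g\big\{\mathfrak R_n(g)+\lambda\|f-g\|\big\}\tag{1}$$
and its multiscale version
$$A_n=\inf\Big\{t^2+\sup_w\sum_{k\ge0}2^kt\,P|f_w-g^k_w|\ :\ t>0,\ \ \mathfrak R_n(g^k)\le2^kt\text{ for all }k\Big\}.\tag{2}$$
The families $g,g^0,g^1,\dots$ in (1) and (2) take values in $[-1,1]$.

*c) Standard tools:* Symmetrization gives $\mathbb E\sup_w|(P_n-P)g_w|\le2\mathfrak R_n(g)$. If all $Pg_w=0$, then conversely $\mathfrak R_n(g)\le2\mathbb E\sup_w|P_ng_w|$. By the contraction principle, clipping to $[-1,1]$ at most doubles $\mathfrak R_n$ [6].

We also use the minimax theorem [7]. If $X$ is compact and convex, $Y$ is convex, and $L(x,y)$ is affine and continuous in $x$ and convex in $y$, then $\max_x\inf_yL=\inf_y\max_xL$. For finite $\mathcal W$, the algorithms form a convex weak\* compact subset of $L^\infty(P^n)^{\mathcal W}$. So do the algorithms with a prescribed output law.

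### B. Our contributions

In Sec. III we show that the sample-wise information of a symmetric $\lambda$-bounded algorithm can be cancelled exactly by mixing it with a second algorithm. In Sec. IV we deduce that the worst performance of a sample-wise independent algorithm is as follows, up to universal constant factors.

| Quantity | Worst case | Additive error |
|---|---|---|
| $\mathbb E\lvert G\rvert$ | $K_n(1)$ | none |
| $\mathbb E\,G^2$ | $A_n$ | $O(1/n)$ |
| $(1-\delta)$-quantile of $\lvert G\rvert$, for $\delta\le c$ | $K_n(1/\delta)$ | $O\big(\sqrt{\log(2/\delta)/n}\big)$ |

The upper bounds hold for all algorithms after adding a term proportional to $\tau$. In Sec. V we identify the problems that admit vanishing sample-wise bounds, and discuss other information measures.

## II. Two useful lemmas

In this section $\mathcal W$ is finite, $\mu$ is a distribution on $\mathcal W$, and $u$ is any family with $Pu_w=0$ for all $w$. For an algorithm $Q$ and a family $g$, let
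$$\Lambda_Q(g)=\mathbb E\,(P_n-P)g_W.$$
For a cost $d:\mathcal W^2\to[0,\infty)$, define
$$\Psi(d)=-\sum_w\mu(w)\log\sum_{w'}\mu(w')e^{-d(w,w')}=\min_q\ \mathbb E\big[\mathrm{KL}(q(\cdot|W)\,\|\,\mu)+d(W,W')\big].\tag{3}$$
Here $W\sim\mu$ and $W'\sim q(\cdot|W)$. The second equality is the Gibbs variational principle.

Let $Y_i=(Z_{i,+1},Z_{i,-1})$, $i\le n$, be independent pairs with law $\bar P=P\otimes P$, as in [8]. Put
$$F_w(z,z')=u_w(z)-u_w(z'),\qquad x_w=(F_w(Y_i))_{i\le n},\qquad \varphi_r(v)=\sum_i\min\{1,v_i^2/r^2\},$$
$$d_r(w,w')=\mathbb E\varphi_r(x_w-x_{w'}),\qquad \psi(r)=\Psi(d_r),\qquad \Phi(u,\mu)=\frac1n\int_0^\infty\psi(r)\,dr.$$
The function $\psi$ is nonincreasing, bounded and $O(r^{-2})$, so $\Phi$ is finite.

The first lemma builds an algorithm from $\Phi$. It uses the prescribed-law form, due to Liu and Zadik [9], of the Bednorz–Latała theorem [10]. Averaging over the sample with Jensen's inequality follows Bednorz and Martynek [11].

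**Lemma 1.** *There are algorithms $Q^+$ and $Q^-$ with output law $\mu$ such that $\frac12(Q^++Q^-)$ is sample-wise independent and*
$$\Lambda_{Q^+}(u)=-\Lambda_{Q^-}(u)\ge c\,\Phi(u,\mu).$$

*Proof.* Given $Y$, draw $(W,\varepsilon)$ from a coupling of $\mu$ and the uniform law on $\{\pm1\}^n$ that maximizes $\mathbb E[\langle\varepsilon,x_W\rangle\mid Y]$. The couplings form a fixed polytope, so taking the first optimal vertex is a measurable choice. Each of $W$ and $\varepsilon$ is independent of $Y$.

Both $S^\pm=(Z_{i,\pm\varepsilon_i})_{i\le n}$ therefore have law $P^n$. Let $Q^\pm$ be the conditional law of $W$ given $S^\pm$. The examples $S_i^+$ and $S_i^-$ are the two entries of $Y_i$ in some order, so
$$P_{W,S_i^+}+P_{W,S_i^-}=2\,\mu\otimes P.$$
Thus the equal mixture is sample-wise independent, and $\Lambda_{Q^+}(u)=-\Lambda_{Q^-}(u)=\frac1{2n}\mathbb E\langle\varepsilon,x_W\rangle$.

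Let $\psi_x(r)$ be the value of $\Psi$ at the cost $\varphi_r(x_w-x_{w'})$. Lemma 3 of the Appendix gives
$$\mathbb E[\langle\varepsilon,x_W\rangle\mid Y]\ge c\int_0^\infty\psi_x(r)\,dr.$$
Since $e^{-s}\le1-s/2$ on $[0,1]$ and the $Y_i$ are independent, $\mathbb Ee^{-\varphi_r(x_w-x_{w'})}\le e^{-d_r(w,w')/2}$. Jensen's inequality, first for the logarithm and then for the square root, gives $\mathbb E\psi_x(r)\ge\Psi(d_r/2)\ge\psi(r)/2$. Integrating over $r$ completes the proof. ∎

The second lemma builds an approximation from $\Phi$. Its proof combines Talagrand's chaining with stopped increments [12] and randomly drawn chains, as in [13].

**Lemma 2.** *There is a family $g$ such that $\mathbb E_{W\sim\mu}P|u_W-g_W|\le16\Phi(u,\mu)$ and, for every algorithm $Q$ with output law $\mu$, $|\Lambda_Q(g)|\le12\Phi(u,\mu)$.*

*Proof.* Choose $r_0$ so large that $|F_w-F_{w'}|\le r_0$ and $d_{r_0}(w,w')\le1$ for all $w,w'$. Let $r_j=2^{-j}r_0$. By monotonicity of $\psi$,
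$$\sum_{j\ge0}r_j\psi(r_j)\le2n\Phi.\tag{4}$$

Given $W\sim\mu$, draw $W_0,W_1,\dots$ conditionally independently. Take $W_0\sim\mu$, and for $j\ge1$ use the minimizer $q_j$ of (3) for the cost $d_{r_j}$. On $\mathcal Z^2$, let $\phi_j=\min\{1,(F_W-F_{W_j})^2/r_j^2\}$. Put $D_j=n\mathbb E\bar P\phi_j$ and $\kappa_j=\mathbb E\,\mathrm{KL}(q_j(\cdot|W)\|\mu)$. Then
$$\kappa_j+D_j=\psi(r_j)\quad(j\ge1),\qquad D_0\le2\psi(r_0).\tag{5}$$
The last inequality holds because $\psi(r_0)\ge\mathbb E[1-e^{-d_{r_0}(W,W_0)}]$ and $d_{r_0}\le1$.

For $j\ge1$, let $\Delta_j=F_{W_j}-F_{W_{j-1}}$, and define
$$T_j=\Delta_j\mathbf 1\{|\Delta_k|\le3r_k\text{ for all }1\le k\le j\},\qquad \hat F=F_{W_0}+\sum_{j\ge1}T_j.$$
The series converges uniformly. Set $g_w(z)=\mathbb E[\hat F(z,Z')\mid W=w]$ with an independent $Z'\sim P$.

*Approximation error.* Fix a point of $\mathcal Z^2$, and let $m\ge1$ be the first index with $|F_W-F_{W_m}|>r_m$. If there is no such index, then $\hat F=F_W$ at this point. Otherwise $T_k=\Delta_k$ for all $k<m$, so
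$$|F_W-\hat F|\le r_{m-1}+\sum_{k\ge m}3r_k=8r_m\phi_m.$$
Since $u_w(z)=\mathbb EF_w(z,Z')$, (4) and (5) give $\mathbb EP|u_W-g_W|\le\frac8n\sum_{j\ge1}r_jD_j\le16\Phi$.

*Bias.* Let $Q$ produce $W$ from $S$. Draw the chain from $W$ alone, and let $Y_i=(Z_i,Z_i')$ with fresh examples $Z_i'$. As $W_0$ is independent of $Y$,
$$n\Lambda_Q(g)=\sum_{j\ge1}\mathbb E\xi_j,\qquad \xi_j=\sum_{i=1}^n\big(T_j(Y_i)-\bar PT_j\big).$$
For a fixed function $T_j$, the inequality $e^s\le1+s+s^2$ on $[-1,1]$ gives
$$\log\mathbb E_{Y\sim\bar P^n}e^{\pm\xi_j/(3r_j)}\le n\bar PT_j^2/(9r_j^2).$$
Also $T_j^2\le9r_j^2(\phi_j+\phi_{j-1})$. This is clear if either term in parentheses equals one. Otherwise it follows from $|\Delta_j|\le r_j(\sqrt{\phi_j}+2\sqrt{\phi_{j-1}})$.

The function $T_j$ is determined by $(W_0,\dots,W_j)$, and
$$I(W_0,\dots,W_j;Y)\le I(W_0,\dots,W_j;W)\le\sum_{k=1}^j\kappa_k.$$
The Donsker–Varadhan inequality now gives
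$$|\mathbb E\xi_j|\le3r_j\Big(\sum_{k=1}^j\kappa_k+D_j+D_{j-1}\Big).$$
By (5), the sum over $j\ge1$ is at most $6\sum_{j\ge0}r_j\psi(r_j)\le12n\Phi$. ∎

## III. Hiding an algorithm

**Theorem III.1.** *Let $Q$ be a symmetric $\lambda$-bounded algorithm with finitely many outputs. There are an algorithm $Q'$ with the same output law and a weight $\eta\in[c/\lambda,1]$ such that $\eta Q+(1-\eta)Q'$ is sample-wise independent.*

The weight does not depend on $n$, $P$ or the number of outputs, and its order is optimal for every $Q$. Indeed, any such mixture forces $\eta P_{W,Z_i}\le P_W\otimes P$, so $Q$ must be $(1/\eta)$-bounded. Up to a constant, this obvious obstruction is the only one. In particular, whatever $Q$ does with probability $p$, some sample-wise independent algorithm does with probability at least $cp/\lambda$.

We need an algorithm $Q'$ that biases each example in the direction opposite to $Q$. The difficulty is that the training set must remain i.i.d. The two lemmas show that, against any one test family, a bias comparable to that of $Q$ can be produced with either sign. Duality then gives a single $Q'$ that works against all test families. Van Handel [14] uses duality in a similar way to derive convex-order comparisons for subgaussian vectors.

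*Proof of Theorem III.1.* Let $\mu$ be the output law of $Q$, and let $\rho$ be the density of $P_{W,Z_1}$ with respect to $\mu\otimes P$. Then $|\rho-1|\le\lambda$. For a centered family $u$, take $g$ from Lemma 2 and $Q^+$ from Lemma 1. We get
$$|\Lambda_Q(u)|\le|\Lambda_Q(g)|+\lambda\,\mathbb EP|u_W-g_W|\le28\lambda\,\Phi(u,\mu)\le C\lambda\,\Lambda_{Q^+}(u).$$
Centering a family changes none of the functionals $\Lambda$. Hence, with $\theta=1/(C\lambda)$,
$$\inf_u\ \max_{Q'}\ \big[\Lambda_{Q'}(u)+\theta\Lambda_Q(u)\big]\ge0,$$
where $u$ ranges over all families and $Q'$ over algorithms with output law $\mu$.

By the minimax theorem, one $Q'$ makes the bracket nonnegative for all $u$. The bracket is linear in $u$, so it vanishes identically. Shuffle the input of $Q'$, which does not change $\Lambda_{Q'}$, and let $\eta=\theta/(1+\theta)$. The mixture is symmetric and satisfies $\mathbb Eu_W(Z_i)=\mathbb EPu_W$ for every $u$ and $i$. Thus $W$ is independent of each $Z_i$. ∎

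## IV. Matching bounds for a given problem

**Theorem IV.1.** *For every learning problem, every $n$ and every algorithm:*

*(a)* $\mathbb E|G|\le2K_n(1)+\tau$.

*(b)* $\mathbb EG^2\le C(A_n+\tau+1/n)$.

*(c) For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|G|\le3K_n(1/\delta)+\frac{2\tau}\delta+\sqrt{\frac{2\log(2/\delta)}n}.$$

*(d) With probability at least $1-\delta$ over $S$, the bound in (c) holds for $\mathbb E[\,|G|\mid S]$.*

**Theorem IV.2.** *For every learning problem and every $n$, each of the following is achieved by some sample-wise independent algorithm:*

*(a)* $\mathbb E|G|\ge cK_n(1)$.

*(b)* $\mathbb EG^2\ge cA_n$.

*(c) For a given $\delta\in(0,c]$, $|G|\ge cK_n(1/\delta)-C/\sqrt n$ with probability greater than $\delta$.*

*(d) If $P$ has no atoms, (c) is achieved by a deterministic algorithm, and so it also holds for $|\mathbb E[G\mid S]|$.*

Parts (c) and (d) concern two-sided single-draw and PAC-Bayes bounds, respectively. Together the theorems show that the complexity terms of Theorem IV.1 cannot be improved on any problem, beyond constants and the stated sampling terms. This remains true whatever function of the $I(W;Z_i)$, vanishing at zero, is used in place of $\tau$.

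The upper bounds are elementary. Uniform convergence handles the approximating family. The absolute approximation error is nonnegative, so controlling its mean is enough, and sample-wise information does control means. The substance is in the converse, which shows that this simple argument loses only constants.

*Proof of Theorem IV.1.* For a family $g$ with values in $[-1,1]$, let $h=|f-g|$ and $U=\sup_w|(P_n-P)g_w|$. Since $Pf_w=0$,
$$|G|\le U+P_nh_W+Ph_W.\tag{6}$$
Symmetrization, McDiarmid's inequality and Pinsker's inequality (with $0\le h\le2$) give
$$\mathbb EU\le2\mathfrak R_n(g),\qquad \Pr\big(U>2\mathfrak R_n(g)+s\big)\le e^{-ns^2/2},\qquad \mathbb EP_nh_W\le\mathbb EPh_W+\tau.\tag{7}$$

**(a).** Take expectations in (6) and optimize over $g$.

**(b).** Take $t$ and $(g^k)$ as in (2), and let $t_k=2^kt$. By (6), (7) and Markov's inequality,
$$\Pr(|G|>4t_k)\le e^{-nt_k^2/2}+\big(2\,\mathbb EP|f_W-g_W^k|+\tau\big)/t_k.$$
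Insert this into
$$\mathbb EG^2\le16t^2+64\sum_{k:\,t_k<1}t_k^2\Pr(|G|>4t_k),$$
and use $\sum_kt_k^2e^{-nt_k^2/2}\le C/n$ and $\sum_{k:\,t_k<1}t_k\le2$.

**(c), (d).** Each of the inequalities $U\le2\mathfrak R_n(g)+\sqrt{2\log(2/\delta)/n}$ and $P_nh_W\le2(\|h\|+\tau)/\delta$ fails with probability at most $\delta/2$. Substitute them into (6) and optimize over $g$. For (d), condition (6) on $S$ and apply Markov's inequality to $\mathbb E[P_nh_W\mid S]$. ∎

*Proof of Theorem IV.2.* Assume that some $f_w$ is not almost everywhere zero, as otherwise $K_n=A_n=0$. All suprema over algorithms below are restricted to algorithms with finitely many outputs. They are positive.

We will construct $[-1,1]$-valued families whose complexities and errors are bounded in terms of these suprema. It suffices to do this on each finite subset of $\mathcal W$. To see this, exhaust $\mathcal W$ by finite sets and take a diagonal subsequence along which every constructed function converges weakly in $L^2(P)$. On a fixed finite set, $\mathfrak R_n$ and the $L^1$ errors are convex and norm continuous, hence weakly lower semicontinuous. The bounds therefore pass to the limit, and then to all of $\mathcal W$ by monotone convergence. So we treat $\mathcal W$ as finite in the constructions.

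**(a).** Let $V_1$ be the supremum of $\mathbb E|G|$ over sample-wise independent algorithms. The mixture in Lemma 1 has $\mathbb E|G|\ge c\Phi(f,\mu)$, so $\Phi(f,\mu)\le CV_1$ for every $\mu$.

For algorithms $Q_1,Q_2$, a distribution $\nu$ on $\mathcal W$, and an arbitrary family $g$, let
$$L=\Lambda_{Q_1}(g)-\Lambda_{Q_2}(g)+\mathbb E_{W\sim\nu}P|f_W-g_W|.$$
Let $\mu$ be the average of $\nu$ and the two output laws. Running $Q_j$ with probability $1/3$, and otherwise ignoring the data, we can form an algorithm with output law $\mu$ and functional $\Lambda_{Q_j}/3$. The family of Lemma 2 thus achieves $L\le3(12+12+16)\Phi(f,\mu)\le CV_1$. By the minimax theorem, a single $g$ satisfies
$$\mathbb E\max_{w,w'}(P_n-P)(g_w-g_{w'})+\|f-g\|\le CV_1.$$

Fix $w_0$ and put $\tilde g_w=(g_w-Pg_w)-(g_{w_0}-Pg_{w_0})+f_{w_0}$. This family is centered, and $\|f-\tilde g\|\le4\|f-g\|$. Constant algorithms are sample-wise independent, so $\mathbb E|P_nf_{w_0}|\le V_1$. Hence $\mathfrak R_n(\tilde g)\le2\mathbb E\max_w|P_n\tilde g_w|\le CV_1$. Clipping $\tilde g$ to $[-1,1]$ gives a family $g^*$ with
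$$\mathfrak R_n(g^*)+\|f-g^*\|\le C_1V_1,\tag{8}$$
where $C_1\ge2$ is universal. This proves (a).

The remaining parts use two further steps. Write $e=f-g^*$.

*Step 1: a dual certificate.* Let $p\in\{1,2\}$ and $\lambda\ge1$, and let $V$ be the supremum of $\mathbb E|G|^p$ over $2\lambda$-bounded algorithms. Note that $V\ge V_1^p$. We claim that some family $h\ge0$ satisfies
$$\mathbb E\max_w\big(|P_nf_w|^p-P_nh_w\big)\le2V,\qquad\|h\|\le2V/\lambda.\tag{9}$$

Consider $\mathbb E[\,|G|^p-P_nh_W+2\lambda Ph_W]$. Its infimum over $h\ge0$ is $\mathbb E|G|^p\le V$ if the shuffled algorithm is $2\lambda$-bounded, and is $-\infty$ otherwise. By the minimax theorem, some $h\ge0$ satisfies
$$\mathbb E\max_w\big(|P_nf_w|^p-P_nh_w+2\lambda Ph_w\big)\le2V.$$
Dropping the last term gives the first part of (9). Replacing the maximum by a fixed $w$ gives $(2\lambda-1)Ph_w\le2V$, and hence the second part.

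*Step 2: from a certificate to an approximation.* Suppose that $t\ge C_1V_1$ and that a family $h\ge0$ satisfies
$$\mathbb E\max_w\big(|P_nf_w|-P_nh_w\big)\le t,\qquad\|h\|\le t.\tag{10}$$
Let $g_w$ equal $f_w$ where $|e_w|\ge2h_w$, and $g^*_w$ elsewhere. Then $g$ takes values in $[-1,1]$, and we claim that
$$|f_w-g_w|=|e_w|\mathbf 1\{|e_w|<2h_w\},\qquad\mathfrak R_n(g)\le113t.\tag{11}$$

The identity is immediate. By (8), $\mathbb E\max_w|P_ng_w^*|\le2\mathfrak R_n(g^*)+\|e\|\le2t$. Both families $a=\pm e-h$ thus satisfy $\mathbb E\max_wP_na_w\le3t$ and $\|a\|\le2t$. Lemma 4 of the Appendix gives $\mathbb E\max_wP_n(a_w)_+\le28t$. Since
$$|g-g^*|\le2(e-h)_++2(-e-h)_+,$$
we get $\mathfrak R_n(g)\le\mathfrak R_n(g^*)+112t\le113t$.

**(b).** Apply Step 1 with $p=2$ and $\lambda=1$. Let $t_k=2^kC_1\sqrt V$, so that $t_k\ge C_1V_1$ and $2V/t_k\le t_k/2$. Because $|x|\le t_k/4+x^2/t_k$, the family $h/t_k$ satisfies (10) with $t=t_k$. Step 2 gives families $g^k$ with $\mathfrak R_n(g^k)\le113t_k$. Summing a geometric series pointwise,
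$$\sum_kt_k|f_w-g_w^k|=\sum_kt_k|e_w|\,\mathbf 1\{t_k|e_w|<2h_w\}\le4h_w.$$
Using $t=113t_0$ in (2), we obtain $A_n\le(113t_0)^2+452\|h\|\le CV$. Some $2$-bounded algorithm therefore has $\mathbb EG^2\ge cA_n$. Shuffle its input and apply Theorem III.1.

**(c).** Apply Step 1 with $p=1$, and Step 2 with $t=C_1V$. By (9) and (11), $\|f-g\|\le4V/\lambda$, so $K_n(\lambda)\le CV$. Some $2\lambda$-bounded algorithm therefore has $\mathbb E|G|\ge cK_n(\lambda)$.

Lemma 5 of the Appendix turns it into an $8\lambda$-bounded algorithm for which $|G|\ge cK_n(\lambda)-2/\sqrt n$ with probability at least $c$. By shuffling and Theorem III.1, a sample-wise independent algorithm achieves this with probability at least $c_1/\lambda$, where $c_1\le1$ is universal. For $\delta\le c_1/2$, choose $\lambda=c_1/(2\delta)$. The probability is then at least $2\delta$, and (1) gives $K_n(\lambda)\ge\frac{c_1}2K_n(1/\delta)$.

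**(d).** Since $K_n\le1$, the claim is trivial for $n\le2$ when $C$ is large enough. For $n\ge3$, choose a measurable $\chi:\mathcal Z\to[0,1)$ that is uniformly distributed under $P$. Run the algorithm from (c) for sample size $n-2$ on $Z_1,\dots,Z_{n-2}$, using $\chi(Z_{n-1})+\chi(Z_n)\bmod1$ as its random seed.

The seed is uniform and independent of each of the last two examples separately. The resulting deterministic algorithm is therefore sample-wise independent. If $G'$ is its gap on the first $n-2$ examples, then $|G|\ge|G'|/3-2/n$. Finally, $\mathfrak R_n$ is nonincreasing in $n$ by Jensen's inequality, so $K_{n-2}(1/\delta)\ge K_n(1/\delta)$. ∎

## V. Implications for specific problems and other bounds

We can now say exactly where the phenomenon found in [3] persists as $n$ grows.

**Corollary 1.** *If $\{f_w\}$ is totally bounded in $L^1(P)$, then $\mathbb EG^2\to0$ as $n\to\infty$ for every sequence of algorithms with $\tau\to0$. Otherwise there is $\beta>0$ such that, for every $n$, some sample-wise independent algorithm has $\Pr(G\ge\beta)\ge\beta$.*

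*Proof.* An $\epsilon$-net of size $N$ gives $K_n(1)\le\epsilon+\sqrt{2\log(2N)/n}$. The first claim follows from Theorem IV.1(a) and $G^2\le|G|$.

Otherwise, infinitely many $f_w$ are at pairwise $L^1$ distance at least some $\alpha>0$. Let $g$ take values in $[-1,1]$. On any sample, two of the corresponding vectors $(g_w(Z_i))_{i\le n}$ are arbitrarily close. By symmetrization and contraction,
$$\alpha-2\|f-g\|\le\mathbb E\sup_{w,w'}(P-P_n)|g_w-g_{w'}|\le4\mathfrak R_n(g).$$
Thus $K_n(1)\ge\alpha/4$ for all $n$. The algorithm of Theorem IV.2(a) has $\mathbb EG=0$, so $\mathbb EG_+\ge c\alpha$. Since $G\le1$, we can take $\beta=c\alpha/2$. ∎

Total boundedness is also the condition of Benedek and Itai [15] for learnability under a fixed distribution. It is weaker than uniform convergence. For example, let $P$ be uniform on $[0,1]$, and let the losses be the indicators of unions of $k$ rational intervals of total length at most $1/k$, for all $k$. This class is totally bounded, although $\sup_w|R(w)-r_S(w)|=1$ on every sample.

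On familiar parametric problems, sample-wise independence may give no protection at all.

**Corollary 2.** *Consider homogeneous halfspaces with rational coefficients in $\mathbb R^d$, $d\ge2$, with the zero-one loss, standard Gaussian inputs and any conditional law of the labels. Some sample-wise independent algorithm has $\mathbb E|G|\ge c\min\{1,\sqrt{d/n}\}$, which is the order of the VC bound for all algorithms.*

*Proof.* Choose $M\ge\max\{2,e^{cd}\}$ rational directions with pairwise angles in $[\pi/3,2\pi/3]$, and let $\mu$ be uniform on them. Any two of these classifiers disagree with probability in $[1/3,2/3]$, so
$$P(f_w-f_{w'})^2\ge\operatorname{Var}|\ell(w,Z)-\ell(w',Z)|\ge2/9.$$
Take $u=f$ in Sec. II. Since $|F_w-F_{w'}|\le2$, we have $d_r(w,w')\ge4n/(9r^2)$ for $r\ge2$ and $w\ne w'$. Hence
$$\psi(r)\ge-\log\Big(\tfrac1M+\big(1-\tfrac1M\big)e^{-4n/(9r^2)}\Big)\ge c\min\{n/r^2,d\}.$$
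Use $\Phi\ge r\psi(r)/n$ at $r=\max\{2,\sqrt{n/d}\}$, and apply Lemma 1. ∎

The independence in Theorem IV.2 is exact. The lower bounds therefore remain valid if $I(W;Z_i)$ is replaced by any divergence or transport distance between $P_{W,Z_i}$ and $P_W\otimes P$.

They also cover conditional bounds that look at one supersample pair $\tilde Z_i$ and its selector $J_i$, such as the bound in [16]. The unused example and the selector are jointly independent of $(W,S)$, so sample-wise independence makes $W$ independent of $(\tilde Z_i,J_i)$. Both $I(W;J_i\mid\tilde Z_i)$ and $I(\ell(W,\tilde Z_i);J_i)$ then vanish. These consequences were drawn in [3] for one problem, and they now hold quantitatively for every problem.

## VI. Conclusion

Sample-wise independence protects against overfitting only through the part of the loss that is small in $L^1(P)$. The rest must be controlled by uniform convergence. At confidence $1-\delta$ the $L^1$ error costs a factor $1/\delta$, and this cost is unavoidable.

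Our optimality statements concern the value of a bound at zero information. We do not claim that the terms involving $\tau$ are optimal on each problem, and we have not optimized constants. The hiding algorithm is obtained by duality and depends on $P$. Whether it can be constructed efficiently for natural classes remains open.

## Appendix

We prove the three auxiliary lemmas used above. Throughout, $\mathcal W$ is finite.

The first is a form of the lower bound of Liu and Zadik [9], and we claim no novelty for it. For completeness we derive it by Liu's type-class lifting [17]. The input is the following combination of [10, Theorem 1.1] and the majorizing measure theorem [12].

*Let $T\subset\mathbb R^m$ be finite, and let $b(T)=\mathbb E\max_{t\in T}\langle\varepsilon,t\rangle$. There are sets $B_k\subset\mathbb R^m$ with $1\le|B_k|\le2^{2^k}$, and for each $t\in T$ a decomposition $t=t'+t''$, such that*
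$$\sum_{k\ge0}2^{k/2}\operatorname{dist}_2(t',B_k)+\|t''\|_{\ell^1}\le Cb(T).\tag{12}$$

**Lemma 3.** *Let $x_w\in\mathbb R^n$ for $w\in\mathcal W$. Let $b$ be the maximum of $\mathbb E\langle\varepsilon,x_W\rangle$ over couplings of $W\sim\mu$ with a uniform $\varepsilon\in\{\pm1\}^n$. Let $\psi_x(r)$ be the value of (3) at the cost $\varphi_r(x_w-x_{w'})$. Then $\int_0^\infty\psi_x(r)\,dr\le Cb$.*

*Proof.* Restrict to the support of $\mu$. By continuity in $\mu$ and Fatou's lemma, we may assume that $\mu$ is rational. For $N$ such that $N\mu$ is integer valued, let $\mathbf W=(W_1,\dots,W_N)$ be uniform on the sequences with empirical law $\mu$. Then $NH(\mu)-H(\mathbf W)=O(\log N)$. Let $t=(x_{W_1},\dots,x_{W_N})$, and let $T\subset\mathbb R^{nN}$ be its range.

Pairing $N$ sign vectors with such a sequence defines a coupling of their empirical law with $\mu$. That empirical law converges to the uniform law in expected total variation. Hence $b(T)\le Nb+o(N)$.

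Apply (12) and fix $r>0$. Let $k$ be the least index with $\operatorname{dist}_2(t',B_k)\le r2^{k/2}$, and let $y\in B_k$ be a nearest point to $t'$. Assigning weight $2^{-k-1-2^k}$ to each possible pair $(k,y)$ shows that $H(k,y)\le2\mathbb E2^k$. Since $\varphi_r(v+v')\le2\varphi_r(v)+2\varphi_r(v')$, we also have
$$\varphi_r(t-y)\le2\cdot2^k+2\varphi_r(t'').$$

Let $\mathbf W'$ be a conditionally independent copy of $\mathbf W$ given $(k,y)$. By (3) and subadditivity of conditional entropy,
$$\begin{aligned}N\psi_x(r)&\le\sum_{j=1}^N\big[I(W_j;W_j')+\mathbb E\varphi_r(x_{W_j}-x_{W_j'})\big]\\&\le O(\log N)+I(\mathbf W;\mathbf W')+4\mathbb E\varphi_r(t-y)\\&\le O(\log N)+10\,\mathbb E2^k+8\,\mathbb E\varphi_r(t'').\end{aligned}$$
The $O(\log N)$ term does not depend on $r$. Moreover,
$$2^k\le1+\sum_{j\ge0}2^j\mathbf 1\{r<2^{-j/2}\operatorname{dist}_2(t',B_j)\},\qquad\int_0^\infty\varphi_r(t'')\,dr=2\|t''\|_{\ell^1}.$$
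Integrating over $r\in(0,r_0)$ and using (12) gives
$$N\int_0^{r_0}\psi_x(r)\,dr\le r_0\,O(\log N)+Cb(T).$$
Divide by $N$, let $N\to\infty$, and then let $r_0\to\infty$. ∎

The next proof adapts the usual contraction argument [6] to asymmetric multipliers.

**Lemma 4.** *Every family $a$ satisfies $\mathbb E\max_wP_n(a_w)_+\le4\,\mathbb E\max_wP_na_w+8\|a\|$.*

*Proof.* For real numbers $b_w,x_w$ and an integrable centered random variable $\xi$, we first show that
$$\mathbb E\max_w\big(b_w+\xi\,(x_w)_+\big)\le\mathbb E\max_w(b_w+\xi x_w).\tag{13}$$
A centered law is a mixture of centered laws on at most two points. We may thus assume that $\xi$ takes a positive value with probability $p$ and a negative value otherwise. With $m=\mathbb E\xi_+$, the left side equals
$$\max_{w,w'}\big[pb_w+(1-p)b_{w'}+m\big((x_w)_+-(x_{w'})_+\big)\big].$$
The right side has the same form without the positive parts. If $x_w\ge x_{w'}$, removing the positive parts cannot decrease the bracket. Otherwise the bracket is at most $\max_wb_w$, which is at most the right side. This proves (13).

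By uniform approximation with simple functions, assume that $\mathcal Z$ is finite. Draw $N\sim\mathrm{Poisson}(n)$ examples. The centered counts of the points of $\mathcal Z$ are independent, so (13) applies to one point at a time. This gives
$$\mathbb E\max_w\sum_{i\le N}a_w(Z_i)_+\le n\|a\|+\mathbb E\max_w\Big(\sum_{i\le N}a_w(Z_i)-nPa_w\Big)\le2n\|a\|+\mathbb Es_N,$$
where $s_k=\mathbb E\max_w\sum_{i\le k}(a_w(Z_i)-Pa_w)$ and we used $\mathbb E|N-n|\le n$.

The sequence $s_k$ is nondecreasing and subadditive, so
$$\mathbb Es_N\le\mathbb E(1+N/n)\,s_n\le2n\big(\mathbb E\max_wP_na_w+\|a\|\big).$$
Since $\Pr(N\ge n)\ge1/2$, we also have $\mathbb E\max_w\sum_{i\le N}a_w(Z_i)_+\ge\frac n2\,\mathbb E\max_wP_n(a_w)_+$. Combining the three estimates proves the lemma. ∎

The last lemma converts rare large gaps into frequent moderate ones.

**Lemma 5.** *If a $\lambda$-bounded algorithm has $\mathbb E|G|=t>0$, then some $4\lambda$-bounded algorithm has $\Pr(|G|\ge t/2-2/\sqrt n)\ge c$.*

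*Proof.* Let $\mu$ be the output law of the given algorithm. For $k\ge0$, let $E_k=\{2^{k-1}t\le|G|<2^kt\}$ and $p_k=\Pr(E_k)$. Put $\sigma=\sum_k2^kp_k$. Then $t\le t/2+t\sigma$, so $\sigma\ge1/2$.

Draw $k$ with probability $2^kp_k/\sigma$, and draw $(W,S)$ conditioned on $E_k$. Independently keep each example with probability $2^{-k}$, and replace the others by fresh examples. Call the new sample $S'$, let $\nu$ be the law of $(W,S')$, and put $\bar\mu=(\mu+\nu_W)/2$. We record three properties of $\nu$.

First, given $(k,W,S)$, the gap on $S'$ has mean $2^{-k}G$ and variance at most $1/n$. By Chebyshev's inequality, its absolute value is at least $t/2-2/\sqrt n$ with probability at least $3/4$.

Second, distinguishing whether the $i$-th example was kept,
$$\nu_{W,Z_i'}\le\frac1\sigma\sum_kp_kP_{W,Z_i\mid E_k}+\nu_W\otimes P\le4\lambda\,\bar\mu\otimes P.$$

Third, $\mathrm{KL}(P_{S\mid E_k}\|P^n)\le\log(1/p_k)$. Write this divergence as a sum of $n$ terms by the chain rule. By convexity, the divergence of any subset of coordinates is at most the sum of the corresponding terms. After resampling, the divergence is therefore at most $2^{-k}\log(1/p_k)$. Convexity and the Cauchy–Schwarz inequality give
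$$\mathrm{KL}(\nu_{S'}\|P^n)\le\frac1\sigma\sum_kp_k\log\frac1{p_k}\le\frac1\sigma\sum_k\sqrt{p_k}\le\sqrt{2/\sigma}\le2.$$
Let $q=d\nu_{S'}/dP^n$ and $M=e^{12}$. Then $\mathbb E_\nu(\log q)_+\le2+1/e$, so $\nu(q>M)\le1/4$.

The new algorithm acts as follows on input $s$. With probability $q(s)\mathbf 1\{q(s)\le M\}/(2M)$, it draws its output from $\nu_{W\mid S'=s}$. Otherwise it draws from $\bar\mu$.

The first branch contributes the measure $\mathbf 1\{q\le M\}\,\nu/(2M)$ to the joint law. The required gap therefore occurs with probability at least $1/(4M)$. The output law is at least $\bar\mu/2$, and the law of $(W,Z_i)$ is at most $(2\lambda/M+1)\,\bar\mu\otimes P\le2\lambda\,\bar\mu\otimes P$. Hence the algorithm is $4\lambda$-bounded. ∎
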